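# Convergence of Doubly Stochastic Kernel Ordinal Regression via a Change of Norm

Claude

*Autonomous unpublished manuscript*

**Abstract—** The main theorem of Gu et al. on the kernel ordinal regression algorithm DSGOR bounds the mean squared error at every input by $O(1/t)$. Its proof follows the standard analysis of doubly stochastic gradients, which needs an auxiliary sequence, estimates for the unrolled coefficients, a martingale bound, and a nonlinear recurrence. We give a proof that uses none of these. We measure the error by the optimal value of a kernel ridge fit to it. In this norm the algorithm behaves like ordinary stochastic gradient descent, and a single inequality telescopes. For the recursion analyzed by Gu et al., we obtain the theorem on a larger range of step sizes and with no larger constant, apart from one factor that must be corrected for some unnormalized kernels. The printed statement also admits other readings. We show by counterexamples which of them fail, and we prove the same rate for unpenalized thresholds with a corrected learning rate.

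**Index Terms—** Convergence rate, doubly stochastic gradients (DSGs), infimal convolution, ordinal regression (OR), random features.

## I. INTRODUCTION

Ordinal regression (OR) predicts a label on an ordered scale. A threshold model does this with one score function and several thresholds. When the score lies in a reproducing kernel Hilbert space (RKHS), the cost of the kernel matrix limits the size of the training set. The doubly stochastic gradient (DSG) method [2] avoids this matrix by drawing one example and one random feature per iteration. Gu et al. [1] adapted DSG to OR under the name DSGOR. Their main result [1, Theorem 2] is an explicit $O(1/t)$ bound on the mean squared error of the last iterate, at every input and every threshold.

A proof of this result has to overcome two obstacles.

1) *No Obvious Norm:* The objective is strongly convex in the RKHS norm, but the iterates may have infinite RKHS norm. They have finite $L^2$ norm, but the mean update need not be monotone in $L^2$.

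2) *Pointwise Error:* The bound must also hold at inputs to which the data distribution gives no mass.

The proofs in [1] and [2] therefore compare the algorithm with a second sequence built from exact kernels. The distance between the two sequences is bounded by unrolling both. That bound is then inserted into a recurrence for the second sequence. In [1], this recurrence contains nested square roots and needs its own induction lemma.

We change the norm instead. The new norm is finite on the iterates and controls the value at the test point. It also retains as much of the strong monotonicity of the gradient as we wish. Our contributions are as follows.

1) We prove the convergence theorem (Theorem 1) by expanding one square and summing. The complete argument is in Appendices A–C and uses only elementary Hilbert space facts.

2) We settle the other readings of the theorem. The proof in [1] treats the thresholds as penalized coordinates of the RKHS. The objective and threshold rule displayed there leave them unpenalized and move them only with the summable rate $\theta t^{-3/2}$. That version does not converge in general (Proposition 1), but it attains the rate $O(1/t)$ once a threshold step of order $1/t$ is included (Theorem 2). The proof of Theorem 1 does not depend on these results.

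## II. RELATED WORKS

We first discuss earlier analyses of DSG and then the sources of our tools.

### A. Doubly Stochastic Gradients

Random features are due to Rahimi and Recht [3]. Dai et al. [2] introduced DSG and the two-sequence proof, which is the closest earlier argument. The same decomposition is used by Li and Póczos [4], by Shi et al. [5] for semi-supervised OR, and in [1]. Every proof of the pointwise $O(1/t)$ bound that we know has this form. Lin and Rosasco [6] work directly in $L^2$, but they treat the square loss, for which the recursion is linear and spectral calculus applies.

### B. Lyapunov Functions

Our norm is a quadratic form of Peetre's $K$-functional [7], that is, an infimal convolution of two squared norms. Davis and Drusvyatskiy [8] used Moreau envelopes as potentials for stochastic methods. Chen et al. [9] used infimal convolutions of squared norms on $\mathbb R^d$ to smooth a contraction norm, and this also allowed them to avoid separating drift from noise. Here the two norms are generally inequivalent, and the purpose is to accommodate noise outside the RKHS.

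The one-step expansion is the classical one [10], and polynomial weights that make it telescope appear in [11]. For Theorem 2, we also borrow the inexact-gradient inequality of [12] and the hyperbolic cosine potential of [13].

## III. PRELIMINARIES

### A. Random Feature Approximation

Let $k_0(x,x')=\mathbb E_\omega[\phi_\omega(x)\phi_\omega(x')]$ be a kernel on $\mathcal X$, with jointly measurable features and separable RKHS $\mathcal H_0$. Let $\sigma\ge0$ be any number such that
$$
\mathbb E_\omega\,|\phi_\omega(x)\phi_\omega(x')-k_0(x,x')|^2\le\sigma^2\qquad\text{for all }x,x'. \tag{1}
$$
We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and $|\cdot|$ for the Euclidean norm.

### B. Reduction Framework

An example $(x,y)$ has input law $\rho$ and rank $y\in\{1,\dots,r+1\}$. Put $y^j=1$ if $y>j$, and $y^j=-1$ otherwise. A *model* is a pair $f=(g,b)$, where $g$ is a bounded measurable function on $\mathcal X$ and $b\in\mathbb R^r$. Its $j$th decision value is $f(x,j)=g(x)+b_j$. Given a binary loss $l$, the all-thresholds risk is
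$$
\mathcal L(f)=\mathbb E_{x,y}\,\frac1r\sum_{j=1}^r l(f(x,j),y^j).
$$

## IV. DOUBLY STOCHASTIC GRADIENTS FOR KERNEL ORDINAL REGRESSION

### A. Reparameterization

As in [1], let $\mathcal H=\mathcal H_0\oplus\mathbb R^r$ and $k_{x,j}=(k_0(x,\cdot),e_j)$. Then $f(x,j)=\langle f,k_{x,j}\rangle_{\mathcal H}$ for $f\in\mathcal H$. For every model $f$, whether or not it lies in $\mathcal H$, define
$$
G(f)=\mathbb E_{x,y}\,\frac1r\sum_{j=1}^r l'(f(x,j),y^j)\,k_{x,j}\ \in\mathcal H. \tag{2}
$$
On $\mathcal H$, this is the gradient of $\mathcal L$. The objectives with penalized and unpenalized thresholds are, respectively,
$$
R(f)=\mathcal L(f)+\frac\nu2\|f\|_{\mathcal H}^2,\qquad R_0(f)=\mathcal L(f)+\frac\nu2\|g\|_{\mathcal H_0}^2. \tag{3}
$$

### B. DSGOR Algorithm

Let $f_t=(g_t,b_t)$ be the model after $t$ iterations, starting from zero. Iteration $t$ draws $(x_t,y_t)$ and $\omega_t$, independently of each other and of the past, and forms
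$$
\zeta_t=(\zeta_t^g,\zeta_t^b)=\frac1r\sum_{j=1}^r l'(f_{t-1}(x_t,j),y_t^j)\,\big(\phi_{\omega_t}(x_t)\phi_{\omega_t}(\cdot),\,e_j\big). \tag{4}
$$
The recursion analyzed in [1, Appendix C] is a regularized gradient step for the extended kernel, followed by a move of the thresholds:
$$
f_t=f_{t-1}-\frac\theta t(\zeta_t+\nu f_{t-1})-\frac{\theta}{t^{3/2}}(0,q_t),\qquad |q_t|\le D. \tag{5}
$$
There $q_t$ is a stochastic threshold gradient and $D=M\phi/\sqrt r$, with $M$ and $\phi$ as below. We allow any $q_t$ with $|q_t|\le D$ that is determined by the draws up to time $t$. In particular, it may be computed from the updated score.

For unpenalized thresholds, we consider
$$
g_t=g_{t-1}-\frac\theta t(\zeta_t^g+\nu g_{t-1}),\qquad b_t=b_{t-1}-\frac{\theta'}t\zeta_t^b-\frac\theta{t^{3/2}}q_t. \tag{6}
$$
The threshold rule [1, Eq. (19)], taken alone, is the case $\theta'=0$.

## V. THEORETICAL GUARANTEES

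We use the four assumptions of [1] in the form in which its proof uses them.

**Assumption 1:** $R$ is differentiable and $\nu$-strongly convex on $\mathcal H$.

**Assumption 2:** $|l'|\le M$, and $l'$ is $L$-Lipschitz in its first argument.

**Assumption 3:** $\|k_{x,j}\|_{\mathcal H}^2=k_0(x,x)+1\le\kappa$.

**Assumption 4:** $|\phi_\omega(x)\phi_\omega(x')|\le\phi$.

Given the other assumptions, Assumption 1 holds for every convex loss. The Lipschitz condition is printed in [1] for $l$. It is needed for $l'$, as in [2] and [5], and Proposition 1(c) shows that this cannot be avoided.

Fix a test point $x^\circ$ and a number $a\ge0$, and put $\mu=a\rho+\kappa^{-1}\delta_{x^\circ}$. For a model $u=(g,b)$, define
$$
\boxed{\ \|u\|^2=|b|^2+\min_{h\in\mathcal H_0}\Big\{\|h\|_{\mathcal H_0}^2+\|g-h\|_\mu^2\Big\}.\ } \tag{7}
$$
With $h$ the minimizer, call $\bar u=(h,b)\in\mathcal H$ the *fit* and $\tilde u=g-h$ the *residual*. Thus $\|u\|^2=\|\bar u\|_{\mathcal H}^2+\|\tilde u\|_\mu^2$. Strictly speaking, (7) defines a seminorm, which is all we need. The proofs of the following statements appear in the appendices.

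**Lemma 1:** The seminorm (7) comes from a symmetric bilinear form $\langle\cdot,\cdot\rangle$ for which $(g,0)$ and $(0,b)$ are orthogonal. For all models $u$ and $(g,0)$, and all $v\in\mathcal H$:

(i) $\langle u,v\rangle=\langle\bar u,v\rangle_{\mathcal H}$;

(ii) $\|v\|\le\|v\|_{\mathcal H}$ and $\|(g,0)\|\le\|g\|_\mu$;

(iii) $|u(x^\circ,j)|^2\le2\kappa\|u\|^2$ for every $j$.

Let $f^*$ be the minimizer of $R$. The next lemma says that $G$ remains almost monotone outside $\mathcal H$.

**Lemma 2:** Let $\epsilon>0$ and $a=\kappa L^2/\epsilon^2$. Every model $f$ satisfies
$$
\langle f-f^*,\,G(f)-G(f^*)\rangle\ge-\frac\epsilon2\|f-f^*\|^2 .
$$

For a suitable $\epsilon$, it follows that $t^2\,\mathbb E\|f_t-f^*\|^2$ grows by at most a constant per iteration. This gives the main theorem.

**Theorem 1 (Convergence in Expectation):** Let Assumptions 1–4 hold, and let $\eta=\theta\nu\in(1,2]$. For all $x\in\mathcal X$, $1\le j\le r$, and $t\ge1$, the iterates (5) satisfy
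$$
\mathbb E\,|f_t(x,j)-f^*(x,j)|^2\le\frac{2C^2+2\kappa Q^2}{t}, \tag{8}
$$
where $C=\sigma M\theta$, $Z_1=\sqrt\kappa\,LM\sigma\theta^2$, $Z_3=\theta D$, and
$$
Q^2=\frac{Z_1^2}{(\eta-1)^2}+\frac{Z_3^2}{\eta-1}+\big(2\sqrt\kappa M\theta+Z_3\big)^2 .
$$

**Remark 1:** Theorem 2 of [1] asserts (8) for $\eta\in(1,3/2)$, with a constant $Q_1$ in place of $Q$. Put $d=\eta-1$ and $Z_2=\kappa M^2\theta^2(1+\eta)^2$. Then $Q_1$ is at least the positive root $P$ of $dP^2=(Z_1+2Z_3)P+Z_2$. Since $P\ge(Z_1+2Z_3)/d$, $(1+\eta)^2\ge8d$, and $d\le1$,
$$
Q_1^2\ \ge\ \frac{(Z_1+2Z_3)^2}{d^2}+\frac{Z_2}{d}\ \ge\ \frac{Z_1^2+3Z_3^2}{d^2}+8\kappa M^2\theta^2\ \ge\ Q^2 .
$$
Hence the shorter proof loses nothing in the constant.

**Remark 2:** The constants of [1] have $\sqrt\kappa+\sqrt\phi$ in the place of $\sigma$. The left side of (1) is at most $\phi\,k_0(x,x)$. This choice is therefore admissible whenever $k_0(x,x)\le1$, as for the Gaussian kernel used in [1], and Theorem 1 then gives the printed bound. The choice $\sigma=\kappa+\phi$ of [2] and [5] is always admissible. For general kernels some correction is necessary, by Proposition 1(d).

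The same norm also handles unpenalized thresholds.

**Theorem 2 (Unpenalized Thresholds):** Let Assumptions 2–4 hold and let $l$ be convex in its first argument. Suppose that $R_0$ has a minimizer $f^*$ and is $m$-strongly convex on some ball around it in $\mathcal H$. If $\theta\nu\in(1,2]$ and $\theta'm>1$, then the iterates (6) satisfy
$$
\sup_{x,j}\ \mathbb E\,|f_t(x,j)-f^*(x,j)|^2=O(1/t).
$$

**Remark 3:** The hypothesis on $R_0$ holds for the logistic loss when every rank has positive probability. Indeed, $R_0$ is then coercive, $l''$ has a positive lower bound on bounded sets, and $(h(x)+\beta_j)^2\ge\beta_j^2/2-\kappa\|h\|_{\mathcal H_0}^2$ for every direction $(h,\beta)\in\mathcal H$.

## VI. COUNTEREXAMPLES AND ANALYSIS

Each difference between our statements and the wording of [1] is accounted for by the following result.

**Proposition 1:** Let $\theta\nu\in(1,3/2)$.

(a) If $|l'|\le M$, then $R_0$ is not strongly convex on all of $\mathcal H$.

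(b) With $\theta'=0$, the iterates (6) can fail to converge to the minimizer of $R_0$ under the other hypotheses of Theorem 2. They can also fail to converge to the minimizer of $R$ under Assumptions 1–4.

(c) If Assumption 2 requires $l$ to be Lipschitz instead of $l'$, the rate $O(1/t)$ can fail for (5).

(d) The constant printed in [1] can fail for (5) when $\sigma=\sqrt\kappa+\sqrt\phi$ violates (1).

By (a), the theorem of [1] is vacuous if global strong convexity is demanded of $R_0$. One must either penalize the thresholds, as its proof does, or assume strong convexity only locally. These are the settings of Theorems 1 and 2. By (b), the summable threshold steps alone are insufficient in both settings.

## VII. CONCLUSION

In the norm (7), the mean update of DSGOR is strongly monotone and its noise has bounded variance. The pointwise $O(1/t)$ bound then follows from the usual one-step calculation for stochastic gradient descent. With a threshold rate of order $1/t$, the same norm gives this bound for unpenalized thresholds.

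## APPENDIX A
## PROOF OF LEMMA 1

The minimum in (7) is the squared distance from $(0,g)$ to the closed subspace $\{(h,h):h\in\mathcal H_0\}$ of $\mathcal H_0\oplus L^2(\mu)$. So the minimizer $h$ exists, is unique, depends linearly on $g$, and satisfies
$$
\langle h,w\rangle_{\mathcal H_0}=\langle\tilde u,w\rangle_\mu\qquad\text{for all }w\in\mathcal H_0 .
$$
The required form is $\langle u,v\rangle=\langle\bar u,\bar v\rangle_{\mathcal H}+\langle\tilde u,\tilde v\rangle_\mu$.

If $v\in\mathcal H$, then $\tilde v\in\mathcal H_0$ and $v=\bar v+(\tilde v,0)$, so taking $w=\tilde v$ gives (i). The candidates $h=g$ and $h=0$ in (7) give (ii). Finally, (iii) follows from
$$
|u(x^\circ,j)|\le|\bar u(x^\circ,j)|+|\tilde u(x^\circ)|\le\sqrt\kappa\,\big(\|\bar u\|_{\mathcal H}+\|\tilde u\|_\mu\big).\qquad\square
$$

## APPENDIX B
## PROOF OF LEMMA 2

Put $u=f-f^*$ and $f'=f^*+\bar u\in\mathcal H$. By Assumption 1, $\mathcal L$ is convex on $\mathcal H$, so $\langle\bar u,G(f')-G(f^*)\rangle_{\mathcal H}\ge0$. Since $f-f'=(\tilde u,0)$, definition (2) gives
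$$
\|G(f)-G(f')\|_{\mathcal H}\le\sqrt\kappa\,L\|\tilde u\|_\rho\le\epsilon\|\tilde u\|_\mu .
$$
By Lemma 1(i),
$$
\langle u,G(f)-G(f^*)\rangle\ge\langle\bar u,G(f)-G(f')\rangle_{\mathcal H}\ge-\epsilon\|\bar u\|_{\mathcal H}\|\tilde u\|_\mu\ge-\frac\epsilon2\|u\|^2.\qquad\square
$$

## APPENDIX C
## PROOF OF THEOREM 1

Take $x^\circ=x$, $\epsilon=(\eta-1)/\theta$, and $a=\kappa L^2/\epsilon^2$. Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ iterations. By Lemma 1(ii), the form is continuous on $L^2(\mu)\oplus\mathbb R^r$, so expectations may be moved inside it.

Put $u_t=f_t-f^*$. Since $\nu f^*=-G(f^*)$, recursion (5) reads
$$
t\,u_t=(t-\eta)u_{t-1}-\theta v_t,\qquad v_t=\zeta_t-G(f^*)+t^{-1/2}(0,q_t). \tag{9}
$$

Let $\xi_t=\mathbb E_{\omega_t}\zeta_t$. The difference $\zeta_t-\xi_t$ is centered in $\omega_t$ and has no threshold component, so it is orthogonal in expectation to the rest of $v_t$. Both $\xi_t$ and $G(f^*)$ have $\mathcal H$-norm at most $\sqrt\kappa M$. Hence (1) and Lemma 1(ii) give
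$$
\mathbb E_{t-1}\|v_t\|^2\le V:=(a+\kappa^{-1})\sigma^2M^2+(2\sqrt\kappa M+D)^2. \tag{10}
$$
Since $\mathbb E_{t-1}\zeta_t=G(f_{t-1})$, Lemma 2 gives
$$
-2\,\mathbb E_{t-1}\langle u_{t-1},v_t\rangle\le\epsilon\|u_{t-1}\|^2+\frac{2D}{\sqrt t}\|u_{t-1}\|\le2\epsilon\|u_{t-1}\|^2+\frac{D^2}{\epsilon t}.
$$

Set $B=\theta^2V+\theta D^2/\epsilon=C^2/\kappa+Q^2$. For $t\ge2$ we have $0\le t-\eta\le t$, so squaring (9) yields
$$
\begin{aligned}
t^2\,\mathbb E\|u_t\|^2&\le\big[(t-\eta)^2+2(t-\eta)(\eta-1)\big]\mathbb E\|u_{t-1}\|^2+B\\
&\le(t-1)^2\,\mathbb E\|u_{t-1}\|^2+B.
\end{aligned}
$$
For $t=1$, we have $u_1=-\theta\big(\zeta_1-\eta^{-1}G(f^*)+(0,q_1)\big)$, and the argument for (10) gives $\mathbb E\|u_1\|^2\le\theta^2V\le B$. Summing gives $\mathbb E\|u_t\|^2\le B/t$. Lemma 1(iii) turns this into (8). $\square$

## APPENDIX D
## PROOF OF THEOREM 2

Take $a=L/\nu$. Below, $K$ denotes constants independent of $t$ and $x^\circ$. Since $\theta\nu\in(1,2]$, induction in (6) gives
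$$
\sup_x|g_t(x)|\le\theta\phi M. \tag{11}
$$

*1) Drift:* For a model $f=(g,b)$, write $u=f-f^*=(w,\beta)$, $\bar u=(h,\beta)$, $f'=f^*+\bar u$, and $F(f)=G(f)+\nu(g,0)$. Convexity and smoothness of the loss give
$$
l'(p,y)(p'-p^*)\ge l(p',y)-l(p^*,y)-\frac L2(p'-p)^2 .
$$
Apply this to the values of $f,f',f^*$. By Lemma 1(i), with $g^*$ the score function of $f^*$,
$$
\langle u,G(f)\rangle\ge\mathcal L(f')-\mathcal L(f^*)-\frac\nu2\|\tilde u\|_\mu^2,\qquad
\langle u,(g,0)\rangle=\langle h,g^*\rangle_{\mathcal H_0}+\|h\|_{\mathcal H_0}^2+\|\tilde u\|_\mu^2 .
$$
Therefore
$$
\langle u,F(f)\rangle\ge R_0(f')-R_0(f^*)+\frac\nu2\|(w,0)\|^2 .
$$
Let $\tau$ be the radius of the ball in the hypothesis. Strong convexity inside the ball and convexity along rays give $R_0(f')-R_0(f^*)\ge\frac m2|\beta|\min(|\beta|,\tau)$. Define
$$
N(u)^2=\frac{\|(w,0)\|^2}{\theta}+\frac{|\beta|^2}{\theta'},\qquad A=\frac{2\sqrt{\theta'}}{\tau},\qquad s=AN(u),\qquad c=\min(\theta\nu,\theta'm)>1.
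$$
Since $|\beta|\le\sqrt{\theta'}N(u)$, we obtain
$$
\langle u,F(f)\rangle\ge\frac{c\,N(u)}{2A}\min(s,2). \tag{12}
$$

*2) Potential:* Let $\Phi(u)=\cosh s-1$, and let $\langle\cdot,\cdot\rangle_N$ be the form associated with $N$. The derivative of $\Phi$ in a direction $\Delta$ is $A\sinh(s)\langle u,\Delta\rangle_N/N(u)$, read as zero when $N(u)=0$. Its second derivative is at most $A^2\cosh(s)N(\Delta)^2$, because $\sinh s\le s\cosh s$.

Put $u_t=f_t-f^*$, $u=u_{t-1}$, and $\Delta=f_t-f_{t-1}$. By (6) and (11),
$$
N(\Delta)\le\frac Kt,\qquad \mathbb E_{t-1}\langle u,\Delta\rangle_N\le-\frac1t\langle u,F(f_{t-1})\rangle+\frac{K\,N(u)}{t^{3/2}} .
$$
Moreover, $\Phi(u)=\sinh(s)\tanh(s/2)\le\frac12\sinh(s)\min(s,2)$. Taylor's formula and (12) thus give
$$
\mathbb E_{t-1}\Phi(u_t)\le\Big(1-\frac ct\Big)\Phi(u)+\frac{K\sinh s}{t^{3/2}}+\frac{K(1+\Phi(u))}{t^2}.
$$
Fix $c'\in(1,c)$. Using $\sinh s\le\Phi+\sqrt{2\Phi}$ and Young's inequality, we get, for all large $t$,
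$$
\mathbb E\Phi(u_t)\le(1-c'/t)\,\mathbb E\Phi(u_{t-1})+K/t^2 .
$$
Hence $X_t=t\,\mathbb E\Phi(u_t)$ eventually satisfies $X_t\le\max\{X_{t-1},K/(c'-1)\}$. The finitely many earlier terms are bounded uniformly in $x^\circ$, since $N(u_0)\le K$ and $N(\Delta)\le K/t$. The theorem follows from $\Phi\ge s^2/2$ and Lemma 1(iii). $\square$

## APPENDIX E
## PROOF OF PROPOSITION 1

We take $q_t=\zeta_t^b$ throughout. When $r=1$, we identify the label with $y^1\in\{\pm1\}$.

*(a)* We have $R_0(0,b)\le R_0(0,0)+M|b|$, whereas a strongly convex function grows quadratically.

*(b)* Take $r=1$, the logistic loss, and labels independent of the inputs with $\mathbb P(y=1)=p$. The minimizer of $R_0$ is $(0,\log\frac p{1-p})$, and Remark 3 applies. By (11) and $\sum_t t^{-3/2}<3$, we have $|f_t(x,1)|\le\theta(\phi+3)$ for all $t$ and $x$. For $p$ close to $1$, the error therefore stays bounded away from zero.

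For $R$, take $l(u,y)=-yu$ and $p=1/2$. The minimizer is zero, but $\mathbb E[y_1b_t]=\theta$ and $\mathbb E[y_1g_t(x)]\to0$. Thus $\liminf_t\mathbb E|f_t(x,1)|^2\ge\theta^2$.

*(c)* Let $r=1$ and $\mathcal X=\{0,1,2,\dots\}$, with $\mathbb P(x\ge n)=n^{-1/8}$ for $n\ge1$. Let $\phi_\omega(0)=0$, and let the $\phi_\omega(n)$, $n\ge1$, be independent fair signs. Let $y$ be a fair sign independent of $x$, and set
$$
l'(u,y)=\psi(u)-2y,\qquad \psi(u)=\min\big\{1,\sqrt{\max(u,0)}\big\}.
$$
The loss is convex and continuously differentiable, $1\le|l'|\le3$, and $f^*=0$. Since $f_t(0,1)=b_t$, the claimed rate would give $\mathbb E b_t^2\le K/t$ for some $K$. Suppose that it does.

Let $S=\{x_1,\dots,x_t\}$. The masses of $\rho$ on $1,2,\dots$ decrease. Together with Markov's inequality, this shows that the event
$$
|b_t|\le\sqrt{2K/t},\qquad x_{t+1}\notin S
$$
has probability at least $\frac12(t+1)^{-1/8}$. Condition on the data and on all feature values at points of $S$. These determine $b_t$ and the event. On the event, $g_t(x_{t+1})=\sum_{i\le t}c_i\,\phi_{\omega_i}(x_{t+1})$ is a sum of independent fair signs with fixed coefficients, where
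$$
|c_i|\asymp\frac1i\prod_{n=i+1}^t\Big(1-\frac\eta n\Big)\asymp i^{\eta-1}t^{-\eta}.
$$
Thus $\sum_i c_i^2\asymp1/t$ and $\max_i|c_i|=O(1/t)$.

By the Berry–Esseen theorem, the distribution function of such a sum is within $O\big(\max_i|c_i|/(\sum_i c_i^2)^{1/2}\big)$ of that of the centered Gaussian with the same variance. For large $t$, the sum therefore exceeds $(1+\sqrt{2K})/\sqrt t$ with conditional probability bounded below. Hence $\mathbb E\,\psi(f_t(x_{t+1},1))\ge c\,t^{-3/8}$ for some $c>0$. Now (5) gives
$$
\mathbb E b_{t+1}\le\mathbb E b_t+O(t^{-3/2})-c'\,t^{-11/8}
$$
with $c'>0$. Summing over $T\le t<2T$ yields $\mathbb E b_{2T}\le O(T^{-1/2})-c''T^{-3/8}$ with $c''>0$. This contradicts $\mathbb E b_{2T}^2\le K/(2T)$.

*(d)* Let $\mathcal X=\{x\}$, and let $\phi_\omega(x)^2$ equal $n$ with probability $3/n$ and zero otherwise. Take $l(u,y)=u$ and $r=n^2$. We may use $\kappa=4$, $\phi=n+1$, $M=1.1$, and $L=0$. As $n\to\infty$, the constant $Q_1=\max\{\|f^*\|_{\mathcal H},P\}$ of [1] stays bounded. The printed bound at $t=1$ is therefore $2.42\,\theta^2n+o(n)$. However, $f_1(x,j)$ has variance $\theta^2(3n-9)$. $\square$

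## REFERENCES

[1] B. Gu, X. Geng, X. Li, W. Shi, G. Zheng, C. Deng, and H. Huang, "Scalable kernel ordinal regression via doubly stochastic gradients," *IEEE Trans. Neural Netw. Learn. Syst.*, 2021, doi: 10.1109/TNNLS.2020.3015937.

[2] B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M.-F. Balcan, and L. Song, "Scalable kernel methods via doubly stochastic gradients," in *Proc. NIPS*, 2014, arXiv:1407.5599.

[3] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.

[4] C.-L. Li and B. Póczos, "Utilize old coordinates: Faster doubly stochastic gradients for kernel methods," in *Proc. UAI*, 2016.

[5] W. Shi, B. Gu, X. Li, and H. Huang, "Quadruply stochastic gradient method for large scale nonlinear semi-supervised ordinal regression AUC optimization," in *Proc. AAAI*, 2020, arXiv:1912.11193.

[6] J. Lin and L. Rosasco, "Generalization properties of doubly stochastic learning algorithms," arXiv:1707.00577.

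[7] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Berlin, Germany: Springer, 1976.

[8] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, 2019.

[9] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam, "Finite-sample analysis of stochastic approximation using smooth convex envelopes," arXiv:2002.00874.

[10] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

[11] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002.

[12] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[13] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
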